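\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\SRF}{\mathrm{SRF}}
\title{Minimax Limits of Multi-Snapshot Super-Resolution\\
and the Suboptimality of ESPRIT at Moderate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how accurately $n$ frequencies can be located, in matching distance,
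from $T$ snapshots of $\Omega+1$ noisy Fourier samples. The frequencies are
$\Delta$-separated and form separated clumps of at most $s$ points, where
$2\le s\le n$. We assume $\SRF:=(\Omega\Delta)^{-1}\ge1$ and
$\Omega\ge40n^2$, and constants may depend on $n$. When the amplitude
covariance is bounded below, Huang and Liu proved an error bound for ESPRIT
that is linear in the relative noise level $\eps$, for $\eps$ up to order
$\SRF^{1-s}$. We show that the minimax error has order
\[
 \Omega^{-1}\min\Bigl\{\SRF^{s-1}\eps,\
 \bigl(\SRF^{\lceil s/2\rceil-1}\eps\bigr)^{1/(\lfloor s/2\rfloor+1)}\Bigr\}
\]
below a threshold of order $\SRF^{1-\min\{s,\lceil n/2\rceil\}}$, and is
bounded away from zero above a threshold of the same order. Their noise
condition therefore has the necessary order if and only if $n\ge2s-1$.
A nonconvex estimator, which selects the least spread-out configuration that
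fits the data, attains the rate. ESPRIT, like every method that is exact on
noiseless data, misses it by a factor of order at least
$\SRF^{1-1/(\lfloor s/2\rfloor+1)}$ at the top of their noise range.
We also find the rate for every Kruskal rank of the amplitudes and, under a
signal-to-noise condition and at failure probability at most $1/\Omega$, for
Gaussian white noise.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Direction finding with sensor arrays~\cite{RK} and multi-illumination
microscopy~\cite{LYSPA} both require locating a few point sources from several
sets of Fourier samples. The sources stay in place while their amplitudes
change from one snapshot to the next.

Write $e(x):=e^{-2\pi ix}$ and $\T:=\mathbb R/\mathbb Z$. The data are
\begin{equation}\label{eq:model}
 \widehat Y=\Phi(\X)C+E\in\mathbb C^{(\Omega+1)\times T},
 \qquad \Phi(\X):=\bigl(e(kx)\bigr)_{0\le k\le\Omega,\ x\in\X},
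\end{equation}
where $\X\subset\T$ consists of $n$ unknown frequencies,
$C\in\mathbb C^{n\times T}$ holds the unknown amplitudes, and $E$ is noise.
An estimate is a list $\Y\in\T^n$, possibly with repetitions. Its error is
the matching distance
\[
 \md(\X,\Y):=\min_{\pi\in\mathfrak S_n}\max_j|x_j-y_{\pi(j)}|_\T .
\]
The frequencies are at least $\Delta$ apart, and we put
$\delta:=\Omega\Delta=1/\SRF$. They form separated clumps of at most $s$
points; this number is called $n^\star$ in~\cite{HL}. The constants hidden in
$\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$.

The information-theoretic limits are well understood when the relative noise
level $\eps$ is so small that the error stays below $\Delta$. For one
snapshot, Akinshin, Goldman and Yomdin~\cite{AGY} described the error set of a
cluster. Batenkov, Goldman and Yomdin~\cite{BGY} found the minimax rate
$\eps/(\Omega\delta^{2s-2})$ for $\eps\lesssim\delta^{2s-1}$. Liu and
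Zhang~\cite{LZ} identified $\delta^{2n-2}$ and $\delta^{2n-1}$ as the critical
noise levels for counting and for resolving a single clump. For several
snapshots and $s=n$, Liu et al.~\cite{LYSPA} obtained the error bound
$\eps/(\Omega\delta^{s-1})$ for $\eps\lesssim\delta^s$.

Recent work treats well-separated frequencies~\cite{FLL} and higher
dimensions~\cite{DB}. Wen et al.~\cite{WLJC} determined the Bayes risk for one
snapshot with random phases at all noise levels. In their main theorem the
center and scale of the cluster are known, which caps the error at the cluster
size. H\"older rates are also familiar for positive mixtures under Wasserstein
loss~\cite{HK,WY}. That loss weighs atoms by their mass, whereas the matching
distance counts them.

Guarantees for ESPRIT reach past the resolution limit. Its stability for
separated clumps was proved by Li, Liao and Fannjiang~\cite{LLF} for one
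snapshot and by Li et al.~\cite{LZGL} for several. Huang and Liu~\cite{HL}
recently obtained the SRF powers of the small-noise rates above, for noise up
to $\SRF$ times the resolution limit. Comparing with the minimax and
resolution theories, they describe their single-snapshot bound as optimal and
its noise condition as necessary. The minimax rates quoted above do not cover
this additional range of noise, however. We determine what is possible in that
range and beyond it. Our main concern is the multi-snapshot problem, and a
single snapshot appears as an endpoint case.

\subsection{Review of the ESPRIT bounds and our contribution}

Multi-snapshot ESPRIT takes the matrix $\widehat U$ of the $n$ leading left
singular vectors of $\widehat Y$. It reads the frequencies from the arguments
of the eigenvalues of
$\widehat\Psi:=\widehat U_\uparrow^\dagger\widehat U_\downarrow$, where
$\uparrow$ drops the last row and $\downarrow$ the first. For $T=1$ the same
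steps are applied to the Hankel matrix of the data, defined by
\[
 \mathcal H(v):=(v_{i+j})_{0\le i\le\lfloor\Omega/2\rfloor,\
 0\le j\le\lceil\Omega/2\rceil}.
\]
With $E_1,\ldots,E_T$ the columns of $E$, three natural noise norms are
\begin{equation}\label{eq:norms}
 \|E\|_{\mathrm H}:=
 \frac{\|[\mathcal H(E_1),\ldots,\mathcal H(E_T)]\|_2}{(\Omega+1)\sqrt T}
 \ \le\ \frac{\|E\|_2}{\sqrt{(\Omega+1)T}}
 \ \le\ \|E\|_{\max}:=\max_{k,t}|E_{k,t}|.
\end{equation}
The first inequality holds because, after a permutation of its columns, the
block matrix consists of at most $\Omega+1$ row submatrices of $E$. Our
deterministic results hold for each of the three norms.

Suppose that $R_a:=T^{-1}CC^*\succeq a^2I$ and that the middle norm in
\eqref{eq:norms} is at most $a\eps$. The table compares the known
multi-snapshot bounds with ours. An estimator is called \emph{exact} if it
returns the true frequencies from noiseless data.
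\begingroup
\small
\renewcommand{\arraystretch}{1.6}
\setlength{\arraycolsep}{3pt}
\[
\begin{array}{c|c|c|c}
 \text{Result}&\text{Estimator}&\text{Threshold for }\eps&\text{Error}\\ \hline
 \text{\cite[Thm.~2.1]{LYSPA}},\ s=n&\text{sparsest fit}&\delta^s
 &\lesssim\Omega^{-1}\delta^{1-s}\eps\\
 \text{\cite[Thm.~3.1]{HL}}&\text{ESPRIT}&\delta^{s-1}
 &\lesssim\delta^{1-s}\eps\\
 \text{Theorem~\ref{thm:exact}}&\text{best exact}&\delta^{s-1}
 &\asymp\Omega^{-1}\delta^{1-s}\eps\\
 \text{Theorem~\ref{thm:main}}&\text{best}
 &\delta^{\min\{s,\lceil n/2\rceil\}-1}
 &\asymp\Delta\min\bigl\{\eps/\delta^s,
 (\eps/\delta^s)^{\frac1{\lfloor s/2\rfloor+1}}\bigr\}
\end{array}
\]
\endgroup
The last two thresholds are sharp in order. Thus, for fixed $\Omega$, the
bound of~\cite{HL} describes the worst case of ESPRIT correctly, but ESPRIT is
not minimax optimal once $\eps\gg\delta^s$. For a single clump, the SRF power
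in the noise threshold can be roughly halved.

The halving has a simple explanation. Noise of size $\delta^{p-1}$ can
conceal one source in a group of $p$. Since $n$ is known, an estimator must put
that source somewhere. An exact estimator can be made to put it far away, with
a negligible amplitude. A signal whose amplitudes are bounded below must
instead conceal it in a second group. The two groups share the available
sources, and the smaller one decides how much noise is needed.

The upper bound turns this observation into an estimator. We show that a
configuration fitting the data can undercount a group only if that group holds
a majority of the points. Moving points away from a majority increases the sum
of pairwise distances. Minimizing this sum therefore restores the correct
counts, without knowledge of $\Delta$, $s$ or $a$.

We prove these statements for amplitudes of any Kruskal rank $K$. For $K\le s$
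the small-noise SRF power is $2s-K-1$, which connects the powers $2s-2$ and
$s-1$ in the two deterministic theorems of~\cite{HL}.
Section~\ref{subsec:white} treats Gaussian white noise.

Several ingredients come from earlier work. Dilated annihilating factors
multiplied by a localizing kernel are used by Li and Liao~\cite{LL}. Products
of node distances and divided-difference examples are central
in~\cite{LZ,LYSPA}. Matching points through connected components goes back to
Ostrowski's perturbation theorem; see~\cite[Chapter~IV]{SS}. The role of the
amplitude rank in noiseless identifiability was studied by Wax and
Ziskind~\cite{WZ}, and a quantitative Kruskal rank appears in~\cite{BCV}.
Penalties on the distances between atoms have been used to select the order of
a mixture~\cite{CK}.

\section{The minimax error under deterministic noise}
\label{sec:minimax}

From now on we assume
\begin{equation}\label{eq:standing}
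 2\le s\le n,\qquad 1\le K\le\min\{n,T\},\qquad
 \Omega\ge40n^2,\qquad 0<\delta\le1.
\end{equation}
We measure the amplitudes by
\[
 a_K(C):=T^{-1/2}\min\bigl\{\|v^\top C\|_2:\ \|v\|_2=1,\
 v\text{ has at most $K$ nonzero entries}\bigr\}.
\]
This equals $\lambda_{\min}(R_a)^{1/2}$ for $K=n$, and the smallest amplitude
modulus for $T=K=1$. Given $a>0$, let $\mathcal P$ be the class of pairs
$(\X,C)$ such that $\X$ has $n$ points at mutual distance at least $\Delta$,
$a_K(C)\ge a$, and
\begin{equation}\label{eq:density}
 \text{every closed arc of length $3/\Omega$ contains at most $s$ points of $\X$.}
\end{equation}
The clump condition of~\cite{HL} implies \eqref{eq:density}. As there, the
amplitudes are not bounded above. Fix any one of the norms in
\eqref{eq:norms}, denote it by $\|\cdot\|$, and define
\[
 \mathcal E(\eps):=\inf_{\widehat\X}\
 \sup_{(\X,C)\in\mathcal P}\ \sup_{\|E\|\le a\eps}
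 \md\bigl(\X,\widehat\X(\Phi(\X)C+E)\bigr).
\]
The infimum runs over all maps from data to $\T^n$.

The answer is expressed through the integers
\begin{equation}\label{eq:exponents}
\begin{aligned}
 D&:=s+(s-K)_+, &\qquad \beta(m)&:=\max\{m-K,\lceil m/2\rceil-1\},\\
 \kappa&:=D-\beta(s), & \ell&:=\min\{n,2s-1\},
\end{aligned}
\end{equation}
and the function
\begin{equation}\label{eq:rate}
 \mathcal R(\eps):=\min\Bigl\{\frac{\eps}{\delta^{D-1}},
 \Bigl(\frac{\eps}{\delta^{\beta(s)}}\Bigr)^{1/\kappa}\Bigr\}
 =\delta\min\Bigl\{\frac\eps{\delta^D},
 \Bigl(\frac\eps{\delta^D}\Bigr)^{1/\kappa}\Bigr\}.
\end{equation}
The function $\beta$ is nondecreasing, with $\beta(2s-2)=D-2$ and
$\beta(2s-1)=D-1$. Hence $\kappa\ge2$, and $\beta(\ell)=D-1$ if and only if
$n\ge2s-1$. The two settings of~\cite{HL} give the following values.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
 &D&\kappa&\beta(\ell)\\ \hline
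 K=n&s&\lfloor s/2\rfloor+1&\min\{s,\lceil n/2\rceil\}-1\\
 K=1&2s-1&s&\min\{2s-2,n-1\}
\end{array}
\]

To define the estimator, introduce a metric on $\T$ and the spread of a list:
\[
 d(x,y):=\min\{1,\Omega|x-y|_\T\},\qquad
 J(\Y):=\sum_{i,j=1}^nd(y_i,y_j).
\]
Let $\mathcal F$ be the closure in $\T^n$ of the set of $\Y$ for which
$\|\widehat Y-\Phi(\Y)C'\|\le a\eps$ holds with some
$C'\in\mathbb C^{n\times T}$. The \emph{minimum-spread estimator} returns any
minimizer of $J$ on $\mathcal F$. Besides the data, it uses only $n$ and the
absolute noise bound $a\eps$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}. There are constants $c_1\in(0,1]$ and $c_2,c_3>0$,
depending only on $n$, with the following properties.
\begin{enumerate}
\item[(i)] If $0<\eps\le c_1\delta^{\beta(\ell)}$, then
$\mathcal E(\eps)\asymp\Omega^{-1}\mathcal R(\eps)$, and the minimum-spread
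estimator attains this order.
\item[(ii)] If $\eps\ge c_2\delta^{\beta(\ell)}$, then
$\mathcal E(\eps)\ge1/(8n)$.
\end{enumerate}
The lower bounds remain true if the supports must consist of clumps of at most
$s$ points, of diameter at most $5n/\Omega$, and more than $1/(4n)$ apart.
For $K=n$ one may require in addition that $R_a\preceq c_3a^2I$.
\end{theorem}

Since $1/(4n)\ge10s/\Omega$, the lower bounds apply to the separated clumps
of~\cite{HL}. For $\eps\gg\delta^D$ the minimax error exceeds $\Delta$, so the
closest frequencies are no longer resolved. What is recovered is the position
of each group together with its number of sources.

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
\label{subsec:upper}

Both bounds rest on the quantity
\begin{equation}\label{eq:theta}
 \Theta(\X,\Y):=\max_{\substack{S\subset\X\\|S|=K}}\ \max_{x\in S}\
 \prod_{w\in(\X\setminus S)\sqcup\Y}d(x,w),
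\end{equation}
where $\sqcup$ joins lists and keeps repetitions. We first show that $\Theta$
is small on $\mathcal F$.

Identify a coefficient vector $f$ with the polynomial
$f(\omega)=\sum_kf_ke(k\omega)$, so that $\|f\|_2$ is its $L^2(\T)$ norm. Put
$L:=\lfloor\Omega/(4n)\rfloor$. For $\xi$ in the grid
$\Omega^{-1}\mathbb Z/\mathbb Z$, let
\[
 g_\xi(\omega):=\frac1{L+1}\sum_{k=0}^Le\bigl(k(\omega-\xi)\bigr),
 \qquad \|g_\xi\|_2=(L+1)^{-1/2}\lesssim\Omega^{-1/2}.
\]

\begin{lemma}\label{lem:poly}
Let $x\in\T$, let $\xi$ be a nearest grid point, and let $W$ be a list of at
most $2n-1$ points. Then $|g_\xi(x)|\ge2^{-1/2}$, and there are integers
$1\le h_w\le L$ such that
\begin{equation}\label{eq:poly}
 f(\omega):=g_\xi(\omega)\prod_{w\in W}\bigl(e(h_w\omega)-e(h_ww)\bigr)
\end{equation}
has degree at most $\Omega/2$, vanishes on $W$, and satisfies
\[
 \|f\|_2\lesssim\Omega^{-1/2},\qquad |f(x)|\gtrsim\prod_{w\in W}d(x,w).
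\]
\end{lemma}
\begin{proof}
Every term of $g_\xi(x)$ has argument at most $\pi L/\Omega\le\pi/4$ in
absolute value, which gives the first claim. Fix $w$ and put
$\alpha=|x-w|_\T$. If $\alpha\le1/(2L)$, take $h_w=L$. Then
\[
 |e(h_wx)-e(h_ww)|=2\sin(\pi L\alpha)\ge4L\alpha\ge d(x,w)/(2n).
\]
Otherwise take $h_w=\lfloor1/(2\alpha)\rfloor$. Then $1\le h_w\le L$ and
$h_w\alpha\in[1/4,1/2]$, so the same modulus is at least $\sqrt2$. The degree
of $f$ is at most $2nL$, and $\|f\|_2\le2^{2n-1}\|g_\xi\|_2$.
\end{proof}

\begin{lemma}\label{lem:feasible}
If $(\X,C)\in\mathcal P$ and $\|E\|\le a\eps$, then $\X\in\mathcal F$, and
$\Theta(\X,\Y)\lesssim\eps$ for every $\Y\in\mathcal F$.
\end{lemma}
\begin{proof}
The first claim is immediate. Since $\Theta$ is continuous in $\Y$, we may
assume for the second that $B:=\Phi(\X)C-\Phi(\Y)C'$ satisfies
$\|B\|_{\mathrm H}\le2a\eps$ for some $C'$. Fix $S$ and $x$ in
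\eqref{eq:theta}. Take $f$ and $g=g_\xi$ from Lemma~\ref{lem:poly} with
$W=(\X\setminus S)\sqcup\Y$. The columns $B_t$ of $B$ obey
\[
 f^\top\mathcal H(B_t)g=\sum_{z\in S}f(z)g(z)C_{z,t},\qquad 1\le t\le T.
\]
Taking the Euclidean norm over $t$ gives
\[
 a\sqrt T\,|f(x)g(x)|\le\|f\|_2\|g\|_2(\Omega+1)\sqrt T\,\|B\|_{\mathrm H}
 \lesssim a\sqrt T\,\eps .
\]
The lower bounds on $|f(x)|$ and $|g(x)|$ finish the proof.
\end{proof}

The rest of the argument is geometric. In the next four lemmas, $\X$ is
$\Delta$-separated and satisfies \eqref{eq:density}, $\Y\in\T^n$ is arbitrary,
and
\[
 r:=\Omega\md(\X,\Y),\qquad\Theta:=\Theta(\X,\Y).
\]
For $0<\tau\le1/(4n)$, join two of the $2n$ points of $\X\sqcup\Y$ when their
$d$-distance is at most $\tau$. We call the connected components of this graph
\emph{$\tau$-components}. Each has $d$-diameter less than $2n\tau\le1/2$.
A component is \emph{deficient} if it has fewer points of $\Y$ than of $\X$.
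If none is deficient, then each has equally many of both, and matching within
components gives
\begin{equation}\label{eq:balanced}
 r<2n\tau .
\end{equation}

\begin{lemma}\label{lem:deficient}
If a deficient $\tau$-component has $m$ points, then $m\le2s-1$ and
\begin{equation}\label{eq:coarse}
 \Theta\ge(\delta/2)^{\beta(m)}\tau^{2n}.
\end{equation}
If moreover $r\le1/2$, then
\begin{equation}\label{eq:fine}
 \Theta\ge\tau^D\min\{1,\delta/(2\tau)\}^{\beta(m)}.
\end{equation}
\end{lemma}
\begin{proof}
Let the component $Q$ have $p$ points of $\X$ and $q<p$ points of $\Y$.
By \eqref{eq:density}, $p\le s$, so $m\le2s-1$. A point of $\Y$ is at
$d$-distance less than $\delta/2$ from at most one point of $\X$. Hence some
$x\in\X$ in $Q$ is at $d$-distance at least $\delta/2$ from every other point
of $Q$.

Order $\X$ by listing first $x$, then its other points in $Q$, then the
remaining points with $d(x,\cdot)<1$, and then the rest. Let $S$ consist of the
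first $K$ points. In the product \eqref{eq:theta}, the number of factors coming
from $Q$ is
\[
 j=q+(p-K)_+=\max\{q,m-K\}\le\beta(m).
\]
These factors lie in $[\delta/2,1)$, and all others exceed $\tau$. This proves
\eqref{eq:coarse}.

Now let $r\le1/2$. An optimal matching sends each $y$ with $d(x,y)<1$ to a
point of $\X$ within $3/(2\Omega)$ of $x$. By \eqref{eq:density}, there are at
most $s$ such $y$. Also, at most $(s-K)_+$ points of $\X\setminus S$ satisfy
$d(x,\cdot)<1$. So at most $D$ factors differ from $1$, and
$\Theta\ge(\delta/2)^j\tau^{D-j}$. This implies \eqref{eq:fine}.
\end{proof}

The linear branch of $\mathcal R$ needs no assumption on the spread.

\begin{lemma}\label{lem:linear}
If $r\le1/2$, then $r\delta^{D-1}\lesssim\Theta$.
\end{lemma}
\begin{proof}
Suppose that $r\ge\delta/2$, and take $\tau=r/(2n)$. By \eqref{eq:balanced},
some $\tau$-component is deficient. Since $\beta(2s-1)=D-1$,
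\eqref{eq:fine} gives
$\Theta\ge\tau^D(\delta/(2r))^{D-1}\gtrsim r\delta^{D-1}$.

Suppose that $r<\delta/2$. Choose $x\in\X$ at $d$-distance exactly $r$ from its
partner in an optimal matching. All other points of $\X\sqcup\Y$ are at
$d$-distance at least $\delta/2$ from $x$. Let $S$ consist of the $K$ points of
$\X$ nearest to $x$. As in the previous proof, at most $D$ factors differ from
$1$. Hence $\Theta\ge r(\delta/2)^{D-1}$.
\end{proof}

The next lemma says that points cannot move far from a majority without
increasing the spread.

\begin{lemma}\label{lem:majority}
Suppose that $J(\Y)\le J(\X)$. Consider a matching of $\X$ with $\Y$ in which
every pair $(x,y)$ has one of the following properties:
\begin{enumerate}
\item[(a)] $x$ and $y$ lie in the same $\tau$-component;
\item[(b)] the $\tau$-component of $x$ contains more than half of the points of
\[
 Z_{x,y}:=\{z\in\X\sqcup\Y:\ d(z,x)<1\text{ or }d(z,y)<1\}.
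\]
\end{enumerate}
Then the sum of $d(x,y)$ over all pairs is at most $8n^3\tau$.
\end{lemma}
\begin{proof}
Put $V(\omega):=\sum_{z\in\X\sqcup\Y}d(\omega,z)$ and $h:=2n\tau$. The mixed
distances cancel in the identity
\begin{equation}\label{eq:potential}
 \sum_{y\in\Y}V(y)-\sum_{x\in\X}V(x)=J(\Y)-J(\X)\le0.
\end{equation}
We claim that each pair satisfies $V(y)-V(x)\ge d(x,y)-4nh$. In case (a) this
follows from $V(y)-V(x)\ge-2n\,d(x,y)$ and $d(x,y)\le h$.

In case (b), let $Q\subset Z_{x,y}$ be the component of $x$. By the triangle
inequality, $d(y,z)-d(x,z)$ is at least $d(x,y)-2h$ for $z\in Q$, and at least
$-d(x,y)$ for $z\in Z_{x,y}\setminus Q$. It vanishes for all other $z$. Since
$|Q|\ge|Z_{x,y}\setminus Q|+1$ and $|Q|\le2n$, the claim follows. Summing it
over the $n$ pairs and using \eqref{eq:potential} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:spread}
There is $c>0$, depending only on $n$, such that $J(\Y)\le J(\X)$ and
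$\Theta\le c\delta^{\beta(\ell)}$ imply $r\lesssim\mathcal R(\Theta)$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:majority} at two scales. First take
$\tau=1/(32n^4)$. If $c$ is small, \eqref{eq:coarse} shows that every deficient
component has $m>\ell$ points. As $m\le2s-1$, such a component can exist only
if $\ell=n$, and it then holds more than half of all $2n$ points. Match as many
points as possible inside each component, and match the rest arbitrarily.
A point of $\X$ matched outside its component belongs to a deficient one.
Lemma~\ref{lem:majority} therefore applies and gives $r\le1/(4n)$.
Lemma~\ref{lem:linear} now yields
\begin{equation}\label{eq:branch-one}
 r\delta^{D-1}\lesssim\Theta .
\end{equation}

It remains to prove
\begin{equation}\label{eq:branch-two}
 r^\kappa\delta^{\beta(s)}\lesssim\Theta .
\end{equation}
For $r\le\delta$ this follows from \eqref{eq:branch-one}, so let $r>\delta$ and
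take $\tau=r/(16n^3)$. Each $r$-component is a union of pairs of an optimal
matching, and also a union of $\tau$-components. Match as many points as
possible inside each $\tau$-component, and complete this new matching inside
the $r$-components.

Every new pair has $d(x,y)\le1/2$, so $Z_{x,y}$ lies in an arc of length
$5/(2\Omega)$. Extend this arc by $r/\Omega$ at both ends. The result has
length at most $3/\Omega$ and contains the optimal partners of all points of
$\Y$ in $Z_{x,y}$. Thus \eqref{eq:density} gives $|Z_{x,y}|\le2s$.

If every deficient $\tau$-component had more than $s$ points,
Lemma~\ref{lem:majority} would give $r\le8n^3\tau=r/2$, which is false. So some
deficient component has at most $s$ points, and \eqref{eq:fine} gives
$\Theta\ge\tau^D(\delta/r)^{\beta(s)}$. This is \eqref{eq:branch-two}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
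The set $\mathcal F$ is compact and contains $\X$. A minimizer $\Y$ therefore
exists and satisfies $J(\Y)\le J(\X)$. By Lemma~\ref{lem:feasible},
$\Theta(\X,\Y)\lesssim\eps$. For small $c_1$, Lemma~\ref{lem:spread} gives
$\Omega\md(\X,\Y)\lesssim\mathcal R(\eps)$, because $\mathcal R$ is increasing
and $\mathcal R(A\eps)\le A\mathcal R(\eps)$ for $A\ge1$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}
\label{subsec:lower}

All our examples lie in the arcs
\[
 I_j:=\Bigl[\frac j{2n},\ \frac j{2n}+\frac{5n}\Omega\Bigr],\qquad 0\le j\le n.
\]
By \eqref{eq:standing}, the gaps between these arcs exceed
$1/(4n)\ge10n/\Omega$. The following converse of Lemma~\ref{lem:feasible}
turns small values of $\Theta$ into nearly equal data.

\begin{lemma}\label{lem:converse}
Let $\X,\Y\subset\bigcup_jI_j$ each consist of $n$ distinct points. If $K<n$,
assume that every common point is the only point of $\X\cup\Y$ in its arc.
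For every $0<b\le1$ there are $C,C'\in\mathbb C^{n\times T}$ with
$a_K(C)\ge1$, $a_K(C')\ge b$ and
\[
 \|\Phi(\X)C-\Phi(\Y)C'\|_{\max}\lesssim\Theta(\X,\Y)+b\,\Theta(\Y,\X).
\]
If all interpolation weights $\mu_w$ in the proof satisfy $|\mu_w|\lesssim1$,
then also $\|C\|_2,\|C'\|_2\lesssim\sqrt T$.
\end{lemma}
\begin{proof}
Fix $S\subset\X$ with $|S|=K$, and $x\in S$. We construct amplitude vectors
$v$ on $\X$ and $v'$ on $\Y$ such that
\begin{equation}\label{eq:column}
 v_x=1,\qquad v|_{S\setminus\{x\}}=0,\qquad
 \|\Phi(\X)v-\Phi(\Y)v'\|_{\max}\lesssim\Theta(\X,\Y).
\end{equation}
If $x\in\Y$, take both to be the unit vector at $x$. Otherwise, let $W$ list
the points of $(\X\setminus S)\sqcup\Y$ in the arc of $x$. They are distinct by
assumption. Interpolate $\omega\mapsto e(k\omega)$ at $W$ by an algebraic
polynomial, with weights
\[
 \mu_w:=\prod_{w'\in W\setminus\{w\}}\frac{x-w'}{w-w'}.
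\]
For $0\le k\le\Omega$, the Hermite--Genocchi formula for the remainder gives
\[
 \Bigl|e(kx)-\sum_{w\in W}\mu_we(kw)\Bigr|
 \le\prod_{w\in W}2\pi\Omega|x-w|
 \lesssim\prod_{w\in W}d(x,w)\le\Theta(\X,\Y).
\]
The last step uses $d(x,\cdot)=1$ on the other arcs. To obtain
\eqref{eq:column}, put $v_x=1$, put $v_w=-\mu_w$ for $w\in W\cap\X$ and
$v'_w=\mu_w$ for $w\in W\cap\Y$, and set all other entries to zero.

Do this for every $(S,x)$. Repeat with the roles of $\X$ and $\Y$ exchanged,
multiplying the resulting vectors by $b$. Collect the vectors on $\X$ and on
$\Y$ as the columns of $C_0,C_0'\in\mathbb C^{n\times N}$, where
$N=2K\binom nK$. Any $K$ rows of $C_0$ contain the columns of the $K\times K$
identity matrix. Any $K$ rows of $C_0'$ contain $b$ times these columns. The
smallest singular values of these row blocks are thus at least $1$ and $b$,
respectively.

It remains to change the number of columns. Factor each of the $2\binom nK$
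row blocks as a square matrix times a matrix $Q$ with orthonormal rows. If
$\Gamma$ is an $N\times K$ standard complex Gaussian matrix, each $Q\Gamma$ is
a $K\times K$ standard Gaussian matrix. Its law does not depend on $Q$, and it
is almost surely invertible. A union bound and a rescaling therefore provide
$\Gamma$ with $\|\Gamma\|_2\lesssim1$ and $\sigma_{\min}(Q\Gamma)\ge1$ for all
blocks. Let $F_T$ consist of $K$ rows of the $T\times T$ Fourier matrix. Its
entries have modulus one, and $F_TF_T^*$ is $T$ times the identity. The
matrices $C=C_0\Gamma F_T$ and $C'=C_0'\Gamma F_T$ have all the stated
properties.
\end{proof}

Write $P(p,v):=\{(v+j\delta)/\Omega:0\le j<p\}$. In each example we specify
sets $\X_0,\Y_0\subset I_0\cup I_n$ of equal size. We complete them to $\X$ and
$\Y$ by adding the common points $j/(2n)$, $1\le j\le n-|\X_0|$. The product in
\eqref{eq:theta} vanishes when $x$ is a common point, so only the other points
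need checking. We put $\overline\Theta:=\Theta(\X,\Y)+\Theta(\Y,\X)$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{Shifting a clump.} For $0<r\le\delta/2$, take
\begin{equation}\label{eq:shift}
 \X_0=P(s,0),\qquad\Y_0=P(s,r).
\end{equation}
For $x\in\X_0$, each product in \eqref{eq:theta} has a factor $r$ and at least
$D-1$ further factors that are at most $s\delta$. The same holds with the sets
exchanged. Hence $\overline\Theta\lesssim r\delta^{D-1}$, while
$\md(\X,\Y)\ge r/\Omega$.

\emph{Exchanging two group sizes.} Given $m$, put $q=\lceil m/2\rceil-1$ and
$p=m-q>q$. Take
\begin{equation}\label{eq:exchange}
 \X_0=P(p,0)\cup P(q,r+\delta/2),\qquad
 \Y_0=P(q,\delta/2)\cup P(p,r).
\end{equation}
These points form one group near $0$ and one near $r/\Omega$. For any of them,
and any choice of $S$, its own group supplies at least
$\max\{q,m-K\}=\beta(m)$ factors of size $\lesssim\delta$. Since $p>q$, every
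matching sends a point of $P(p,0)$ outside the first group.

Take first $m=s$ and $2s\delta\le r\le2s$. The two groups together supply at
least $D$ factors, each at most $2r$. Therefore
\begin{equation}\label{eq:near}
 \overline\Theta\lesssim\delta^{\beta(s)}r^\kappa,\qquad
 \md(\X,\Y)\ge r/(2\Omega).
\end{equation}
Take next $m=\ell$ and $r=\Omega/2$. Then $p\le s$, the groups lie in $I_0$ and
$I_n$, and
\begin{equation}\label{eq:far}
 \overline\Theta\lesssim\delta^{\beta(\ell)},\qquad\md(\X,\Y)\ge1/(4n).
\end{equation}

\emph{Conclusion.} All these supports are $\Delta$-separated and have at most
$s$ points in each $I_j$. Apply Lemma~\ref{lem:converse} with $b=1$, and
multiply the amplitudes by $a$. If $\overline\Theta/\eps$ is below a small
constant, the resulting two elements of $\mathcal P$ have noiseless data within
$a\eps$ of each other in every norm of \eqref{eq:norms}. One data matrix is
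then admissible for both, so $\mathcal E(\eps)\ge\frac12\md(\X,\Y)$.

With \eqref{eq:far}, this proves (ii). For (i), put $u=c\eps/\delta^D$ with
$c\le1$ small. If $u\le1$, use \eqref{eq:shift} with $r=\delta u/2$. If $u>1$,
use \eqref{eq:near} with $r=2s\delta u^{1/\kappa}$; here $r\le2s$ because
$\eps\le\delta^{\beta(\ell)}\le\delta^{\beta(s)}$. In both cases
$\overline\Theta\lesssim c\eps$ and
$\Omega\md(\X,\Y)\gtrsim\mathcal R(c\eps)\ge c\mathcal R(\eps)$.

\emph{Bounded covariance for $K=n$.} It suffices to bound the weights. Now $W$
is the part of the other support that lies in the arc of $x$. In the examples
\eqref{eq:shift} and \eqref{eq:far}, each factor of $\mu_w$ has modulus at most
$s$.

In \eqref{eq:near} with $s$ odd, we have $p=q+1$. Distances have order
$\delta/\Omega$ within a group and $r/\Omega$ between groups; call the former
short. The set $W$ has $q$ points in one group and $q+1$ in the other. If $x$
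and $w$ are in the same group, the numerator and denominator of $\mu_w$ contain
equally many short distances. Otherwise the numerator contains at least $q$ and
the denominator at most $q$. Thus $|\mu_w|\lesssim1$.

For $s$ even, use \eqref{eq:exchange} with $m=s-1$, and add the point
$2r/\Omega$ to both $\X_0$ and $\Y_0$. This is allowed in
Lemma~\ref{lem:converse} because $K=n$. As $\beta(s-1)=\beta(s)$, the bounds
\eqref{eq:near} still hold. The new point creates no short distance, so again
$|\mu_w|\lesssim1$.
\end{proof}

\section{Suboptimality of ESPRIT}
\label{sec:esprit}

Precisely, an estimator is \emph{exact} if it returns $\Y$ from the data
$\Phi(\Y)C'$ whenever $\Y$ has $n$ distinct points and $a_K(C')>0$.
Multi-snapshot ESPRIT is exact for $K=n$, and single-snapshot ESPRIT is exact
for $T=K=1$. The next theorem determines the cost of this property. Worst-case
errors are taken over $\mathcal P$ and $\|E\|\le a\eps$.

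\begin{theorem}\label{thm:exact}
Assume \eqref{eq:standing}. There are $c_4,c_5>0$, depending only on $n$, with
the following properties.
\begin{enumerate}
\item[(i)] If $0<\eps\le c_4\delta^{D-1}$, the infimum of the worst-case errors
of exact estimators is $\asymp\eps/(\Omega\delta^{D-1})$.
\item[(ii)] If $\eps\ge c_5\delta^{D-1}$, every exact estimator has worst-case
error at least $1/(4n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $2s\delta\le r\le2s$ or $r=\Omega/2$, take
\[
 \X_0=P(s,0),\qquad\Y_0=P(s-1,\delta/2)\cup\{r/\Omega\},
\]
and complete these sets as in Section~\ref{subsec:lower}. Counting factors
gives
\[
 0<\Theta(\X,\Y)\lesssim\delta^{D-1}\min\{r,1\}.
\]
Apply Lemma~\ref{lem:converse} with $b=\Theta(\X,\Y)$, and multiply the
amplitudes by $a$. Since $\Theta(\Y,\X)\le1$, the matrix $\Phi(\Y)C'$ is an
observation of $(\X,C)\in\mathcal P$ with noise of norm
$\lesssim a\delta^{D-1}\min\{r,1\}$. An exact estimator returns $\Y$.

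For $r=\Omega/2$ its error is at least $1/(4n)$, which proves (ii). For the
lower bound in (i), put $u=c\eps/\delta^D$ with $c$ small. If $u>1$, take
$r=2s\delta u\le2s$. The error is then at least
$r/(2\Omega)\gtrsim\eps/(\Omega\delta^{D-1})$. If $u\le1$, use
\eqref{eq:shift} with $r=\delta u/2$ as before.

For the upper bound, return $\Y$ when $\widehat Y=\Phi(\Y)C'$ with $n$ distinct
points and $a_K(C')>0$. This set is unique because any $2n$ distinct Fourier
columns are linearly independent. Otherwise return any element of
$\mathcal F$. The estimator is exact, and $\Theta(\X,\Y)\lesssim\eps$ by
Lemma~\ref{lem:feasible}. For small $c_4$, \eqref{eq:coarse} excludes deficient
components at $\tau=1/(4n)$. By \eqref{eq:balanced}, Lemma~\ref{lem:linear}
applies and gives the bound.
\end{proof}

\begin{remark}\label{rem:gap}
In our notation, Theorems~2.1 and~3.1 of~\cite{HL} bound the error of ESPRIT by
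a constant times $\eps/\delta^{D-1}$ when $\eps\le c\delta^{D-1}$, where $c$
depends only on $n$. For fixed $\Omega$, Theorem~\ref{thm:exact} shows that
neither the bound nor its range can be improved in order. For
$\delta^D\le\eps\le c\delta^{D-1}$ with $c$ small, Theorems~\ref{thm:main}
and~\ref{thm:exact} give
\[
 \frac{\text{worst-case error of ESPRIT}}{\mathcal E(\eps)}
 \gtrsim\Bigl(\frac\eps{\delta^D}\Bigr)^{1-1/\kappa}.
\]
At the top of this range the right side has order
$\SRF^{1-1/\kappa}\ge\SRF^{1/2}$.
\end{remark}

\subsection{Gaussian White Noise}
\label{subsec:white}

The gap persists when the noise is not chosen by an adversary. Let the entries
of $E$ be independent $\mathcal N_{\mathbb C}(0,\sigma^2)$ variables, with
$\sigma>0$. Let $\mathcal E_\gamma$ be the infimum of those $u$ for which some
estimator has error at most $u$ on an event of probability at least $1-\gamma$,
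for each $(\X,C)\in\mathcal P$. The following two theorems are proved in
Appendix~\ref{app:white}.

\begin{theorem}\label{thm:white}
Assume \eqref{eq:standing}, $0<\gamma\le1/\Omega$ and
\begin{equation}\label{eq:snr}
 \sigma\le a\sqrt\Omega\,\delta^{s-1}.
\end{equation}
Put
\[
 \eps:=\frac\sigma a\sqrt{\frac{\log(1/\gamma)}{\Omega T}}.
\]
There are $c_6,c_7>0$, depending only on $n$, such that
$\mathcal E_\gamma\asymp\Omega^{-1}\mathcal R(\eps)$ if
$\eps\le c_6\delta^{\beta(\ell)}$, and $\mathcal E_\gamma\ge1/(8n)$ if
$\eps\ge c_7\delta^{\beta(\ell)}$. The upper bound is attained by minimizing
$J$ over a set determined by the data, $n$, $\sigma$ and $\gamma$.
\end{theorem}

For an equispaced clump, \eqref{eq:snr} agrees up to a constant with the
signal-to-noise condition of~\cite[Theorem~3.3]{HL}, whose error bound decays
like $T^{-1/2}$. Suppose that $K=n$, that equality holds in \eqref{eq:snr}, and
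that $T/\log(1/\gamma)$ lies between a large constant and $\SRF^2$. Then the
minimax error is
\[
 \mathcal E_\gamma\asymp\Delta
 \Bigl(\frac{\SRF^2\log(1/\gamma)}T\Bigr)^{1/(2\lfloor s/2\rfloor+2)}.
\]
This lies below the $T^{-1/2}$ branch of $\mathcal R$ and meets it at the end
of the range. ESPRIT follows the $T^{-1/2}$ law from the start, as the next
theorem shows. Its proof makes the classical first-order analysis~\cite{RH}
uniform in the separation, by means of the factorization in~\cite{HL}.

\begin{theorem}\label{thm:esprit-white}
Let $\X$ consist of $n\le\Omega$ distinct frequencies, let $R_a=a^2I$, and put
$\varsigma:=\sigma_{\min}(\Phi(\X)_\uparrow)$. There is $c_\Omega>0$, depending
only on $\Omega$, such that the following holds. If
$\sigma\le c_\Omega a\varsigma$, then with probability at least $1/2$ the
output $\widehat\X$ of multi-snapshot ESPRIT satisfies
\[
 \md(\X,\widehat\X)\ge\frac{c_\Omega\,\sigma}{a\varsigma\sqrt T}.
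\]
\end{theorem}

\begin{remark}
Take the support $\X$ built from \eqref{eq:shift}. Then
$\varsigma\asymp\sqrt\Omega\,\delta^{s-1}$. The upper bound comes from a finite
difference of order $s-1$, and the lower bound from Lemma~\ref{lem:poly} with
$W=\X\setminus\{x\}$. Fix $\Omega$ and $T\ge n$, let $R_a=a^2I$, and put
$\sigma=ca\delta^{s-1}$ with $c$ small. As $\delta\to0$, the error of ESPRIT
stays above a positive constant with probability at least $1/2$. On the same
data, the estimator of Theorem~\ref{thm:white} has error
$\mathcal O(\delta^{1-1/(\lfloor s/2\rfloor+1)})$ with probability at least
$1-1/\Omega$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under \eqref{eq:standing}, we determined the minimax matching error and the
breakdown noise level for separated clumps, up to constants depending on $n$
and for every Kruskal rank. The linear SRF law for ESPRIT in~\cite{HL} is the
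best possible among exact estimators, but it is minimax only up to the
resolution limit. The deterministic noise conditions of~\cite{HL} have the
necessary order exactly when $n\ge2s-1$.

The minimum-spread estimator is defined by a nonconvex program, and we do not
give a fast algorithm for it. We have not optimized the dependence on $n$.
For $1<K<n$, our H\"older lower bound may use amplitudes of very different
sizes, and we leave open the rate under a bounded dynamic range.

\section*{Data Availability Statement}
No data were used and no numerical experiments were run.

\section*{Use of generative AI}
The text and the proofs were produced by an AI model.

\appendix
\section{Proofs of Theorems~\ref{thm:white} and~\ref{thm:esprit-white}}
\label{app:white}

An \emph{atom} is a polynomial $g_\xi(\omega)e(h\omega)$, with $\xi$ a grid
point and $0\le h\le\Omega/2$ an integer. There are at most $\Omega^2$ atoms.
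Let $\mathcal V\subset\mathbb C^{\Omega+1}$ be the set of linear combinations
of at most $4^n$ atoms. It contains every polynomial \eqref{eq:poly}. We write
$A:=\Phi(\X)C$ and $\langle v,w\rangle:=\sum_jv_j\overline{w_j}$.

\begin{proof}[Proof of Theorem~\ref{thm:white}]
For the lower bounds, take the pairs of Section~\ref{subsec:lower} at noise
level $\eps/2$. The Kullback--Leibler divergence between the two data
distributions is
\[
 \mathrm{KL}=\sigma^{-2}\|\Phi(\X)C-\Phi(\Y)C'\|_{\mathrm F}^2
 \le\frac{(\Omega+1)Ta^2\eps^2}{4\sigma^2}\le\frac12\log\frac1\gamma .
\]
By the Bretagnolle--Huber inequality~\cite[Lemma~2.6]{Ts}, the two error
probabilities of any test sum to at least
$\frac12e^{-\mathrm{KL}}\ge\frac12\sqrt\gamma>2\gamma$. Hence
$\mathcal E_\gamma\ge\frac12\md(\X,\Y)$, and both lower bounds follow.

For the upper bound, take $\lambda\asymp\sqrt{\log(1/\gamma)}$ from
Lemma~\ref{lem:uniform} and work on the event of that lemma. Let $\mathcal F$
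now be the closure of the set of $\Y\in\T^n$ that satisfy
\begin{equation}\label{eq:test}
 \bigl|\langle f^\top\widehat Y,g^\top\widehat Y\rangle
 -T\sigma^2\langle f,g\rangle\bigr|
 \le\lambda\sigma\|f\|_2
 \bigl(\|g^\top\widehat Y\|_2+3\sigma(\sqrt T+\lambda)\|g\|_2\bigr)
\end{equation}
for all $f,g\in\mathcal V$ with $f$ vanishing on $\Y$. If $f$ vanishes on $\X$,
then $f^\top\widehat Y=f^\top E$, and \eqref{eq:cross}--\eqref{eq:size} imply
\eqref{eq:test}. So $\X\in\mathcal F$. By Lemma~\ref{lem:spread} and
continuity, it suffices to show that $\Theta(\X,\Y)\lesssim\eps$ whenever $\Y$
satisfies \eqref{eq:test}.

Fix $S$ and $x\in S$, and take $f$ from Lemma~\ref{lem:poly} with
$W=(\X\setminus S)\sqcup\Y$. Then
\begin{equation}\label{eq:signal}
 v:=\|f^\top A\|_2\ge a\sqrt T\Bigl(\sum_{z\in S}|f(z)|^2\Bigr)^{1/2}.
\end{equation}
For $z\in S$, let $f_z$ be the polynomial of Lemma~\ref{lem:poly} for the point
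$z$ and the list $\X\setminus\{z\}$. By \eqref{eq:density},
$|f_z(z)|\gtrsim\delta^{s-1}$. The polynomial
\[
 \widetilde f:=\sum_{z\in S}\frac{f(z)}{f_z(z)}f_z
\]
uses at most $n2^{n-1}\le4^n$ atoms and agrees with $f$ on $\X$. By
\eqref{eq:signal} and \eqref{eq:snr},
\[
 \|\widetilde f\|_2\lesssim\frac v{a\sqrt{T\Omega}\,\delta^{s-1}}
 \le\frac v{\sigma\sqrt T}.
\]
Let $g$ be whichever of $f$ and $\widetilde f$ has the smaller norm. Then
\begin{equation}\label{eq:choice}
 g^\top A=f^\top A,\qquad\|g\|_2\le\|f\|_2,\qquad
 \sigma\sqrt T\,\|g\|_2\lesssim v.
\end{equation}
Substitute $\widehat Y=A+E$ in \eqref{eq:test}. The term
$\langle f^\top A,g^\top A\rangle$ equals $v^2$. Bounding the others by
\eqref{eq:cross}--\eqref{eq:size} and then using \eqref{eq:choice}, we get
\[
\begin{aligned}
 v^2&\lesssim\lambda\sigma v\bigl(\|f\|_2+\|g\|_2\bigr)
 +\lambda\sigma^2(\sqrt T+\lambda)\|f\|_2\|g\|_2\\
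 &\lesssim\lambda\sigma\|f\|_2\,v+\lambda^2\sigma^2\|f\|_2^2 .
\end{aligned}
\]
Thus $v\lesssim\lambda\sigma\|f\|_2\lesssim\lambda\sigma/\sqrt\Omega$, and
\[
 \prod_{w\in W}d(x,w)\lesssim|f(x)|\le\frac v{a\sqrt T}\lesssim\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:esprit-white}]
Normalize $a=1$. Write $\Phi=\Phi(\X)$, $z_j=e(x_j)$ and
$\Lambda=\diag(z_1,\ldots,z_n)$, and put
\[
 \tau:=\sigma/\sqrt T,\qquad\nu:=\sigma/\varsigma\le c_\Omega,
 \qquad\text{so that }\tau/\varsigma\le\nu .
\]
In this proof, $\mathcal O(\cdot)$ hides constants depending on $\Omega$. Since
$CC^*=TI$, the matrix $W:=T^{-1}EC^*$ has independent
$\mathcal N_{\mathbb C}(0,\tau^2)$ entries, and
\[
 B:=T^{-1}\widehat Y\widehat Y^*-\sigma^2I=(\Phi+W)(\Phi+W)^*+N,
 \qquad N:=T^{-1}EE^*-\sigma^2I-WW^*.
\]
By Lemma~\ref{lem:gaussian}, there is an event of probability at least $3/4$ on
which $\|W\|_2=\mathcal O(\tau)$ and $\|N\|_2=\mathcal O(\sigma\tau)$. We work
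on this event. For small $c_\Omega$ it gives
$\sigma_{\min}(\Phi+W)\ge\varsigma/2$.

The projection $P=\widehat U\widehat U^*$ belongs to the $n$ largest
eigenvalues of $B$. Weyl's inequality gives $\|(I-P)B\|_2\le\|N\|_2$, so
\[
 \|(I-P)(\Phi+W)\|_2\le\frac{2\|N\|_2}{\sigma_{\min}(\Phi+W)}
 =\mathcal O(\nu\tau).
\]
With $R:=\widehat U^*(\Phi+W)$ we therefore have $\widehat UR=\Phi+F$, where
$F=W+\mathcal O(\nu\tau)$. For small $c_\Omega$, $\|F\|_2\le\varsigma/4$. Hence
$R$ is invertible and $\widehat U_\uparrow$ has full column rank. As in
\cite[Lemma~2.4]{HL}, the relation $\Phi_\downarrow=\Phi_\uparrow\Lambda$ gives
\[
 R^{-1}\widehat\Psi R=\Lambda+G,\qquad
 G:=(\Phi_\uparrow+F_\uparrow)^\dagger(F_\downarrow-F_\uparrow\Lambda).
\]
Wedin's bound~\cite[Chapter~III]{SS} states that
$\|X^\dagger-Y^\dagger\|_2\le2\|X^\dagger\|_2\|Y^\dagger\|_2\|X-Y\|_2$ for
matrices of equal size and rank. It shows that
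\[
 G=G_1+\mathcal O(\nu\tau/\varsigma),\qquad
 G_1:=\Phi_\uparrow^\dagger(W_\downarrow-W_\uparrow\Lambda)
 =\mathcal O(\tau/\varsigma).
\]
Consequently
\[
 \frac{\det\widehat\Psi}{\det\Lambda}=\det(I+\Lambda^{-1}G)
 =1+\zeta+\mathcal O(\nu\tau/\varsigma),\qquad
 \zeta:=\tr(\Lambda^{-1}G_1).
\]
A determinant is the product of the eigenvalues, so the principal argument of
the left side is at most $2\pi n\md(\X,\widehat\X)$ in absolute value. Thus
\begin{equation}\label{eq:trace}
 2\pi n\md(\X,\widehat\X)\ge|\operatorname{Im}\zeta|
 -\mathcal O(\nu\tau/\varsigma).
\end{equation}

We now use the unconditional law of $\zeta$. Let $\psi_{j,k}$ be the entries of
$\Phi_\uparrow^\dagger$, and set $\psi_{j,-1}=\psi_{j,\Omega}=0$. Then
\[
 \zeta=\sum_{j=1}^n\sum_{k=0}^\Omega b_{j,k}W_{k,j},\qquad
 b_{j,k}:=\overline{z_j}\,\psi_{j,k-1}-\psi_{j,k}.
\]
Since $|\psi_{j,k}|\le\sum_{i\le k}|b_{j,i}|$, we have
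$1/\varsigma\le\|\psi\|_{\mathrm F}\le\Omega\|b\|_{\mathrm F}$. So
$\operatorname{Im}\zeta$ is a centered Gaussian variable with standard
deviation at least $\tau/(\sqrt2\,\Omega\varsigma)$. With probability at least
$3/4$, it satisfies $|\operatorname{Im}\zeta|\ge\tau/(5\Omega\varsigma)$.
Intersecting the two events and taking $c_\Omega$ small in \eqref{eq:trace}
proves the theorem.
\end{proof}

\subsection{Technical lemmas}

The first lemma is~\cite[Theorem~4.6.1]{Ve}, applied to the real matrix
obtained by stacking real and imaginary parts.

\begin{lemma}\label{lem:gaussian}
There is an absolute constant $c_0$ with the following property. Let
$Z\in\mathbb C^{p\times q}$ have independent $\mathcal N_{\mathbb C}(0,1)$
entries, let $u>0$, and put $\mu=c_0(\sqrt p+u)$. With probability at least
$1-2e^{-u^2}$,
\[
 \|ZZ^*-qI\|_2\le2\mu\sqrt q+\mu^2,
 \qquad\text{and hence}\qquad\|Z\|_2\le\sqrt q+\mu .
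\]
\end{lemma}

\begin{lemma}\label{lem:uniform}
Assume \eqref{eq:standing} and $0<\gamma\le1/\Omega$. There is $c_8>0$,
depending only on $n$, such that the following holds with
$\lambda=c_8\sqrt{\log(1/\gamma)}$. With probability at least $1-\gamma$, all
$f,g\in\mathcal V$ satisfy
\begin{align}
 |\langle f^\top E,g^\top A\rangle|
 &\le\lambda\sigma\|f\|_2\|g^\top A\|_2,\label{eq:cross}\\
 |\langle f^\top E,g^\top E\rangle-T\sigma^2\langle f,g\rangle|
 &\le\lambda\sigma^2(2\sqrt T+\lambda)\|f\|_2\|g\|_2,\label{eq:quadratic}\\
 \|g^\top E\|_2&\le\sigma(\sqrt T+\lambda)\|g\|_2.\label{eq:size}
\end{align}
\end{lemma}
\begin{proof}
Put $p=2\cdot4^n$. Any two elements of $\mathcal V$ lie in a common span of at
most $p$ atoms, and there are at most $\Omega^{2p}\le\gamma^{-2p}$ such spans.
Fix one, and let the columns of $Q$ be an orthonormal basis of it. Let the
columns of $Q'$ be an orthonormal basis of the row space of $A$, which has
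dimension at most $n$. Both $\sigma^{-1}Q^\top E\overline{Q'}$ and
$\sigma^{-1}Q^\top E$ are standard complex Gaussian matrices.

Apply Lemma~\ref{lem:gaussian} to them with $u^2=(2p+2)\log(1/\gamma)$, and
choose $c_8$ so that $\lambda\ge\sqrt n+c_0(\sqrt p+u)$. This gives
\eqref{eq:cross} and \eqref{eq:quadratic} on the span. The total failure
probability is at most $4\gamma^{-2p}e^{-u^2}=4\gamma^2\le\gamma$. Finally,
\eqref{eq:size} follows from \eqref{eq:quadratic} with $f=g$.
\end{proof}

\end{document}
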